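# Improved Hardness for Vector Bin Packing, with Nearly Tight Bounds for Small Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for $d$-dimensional vector bin packing, the problem of dividing vectors from $[0,1]^d$ among as few unit bins as possible. For $d=2$ we show that no polynomial time algorithm has asymptotic ratio below $37/36\approx1.0278$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The previous bound was $600/599\approx1.0017$, under $\mathrm P\ne\mathrm{NP}$.

For items whose coordinates are all at most $\delta$, we obtain nearly matching upper and lower bounds as $\delta\to0$. For $d=2$ and $d=3$, the best asymptotic ratio is $1+\delta\pm o(\delta)$ unless $\mathrm P=\mathrm{NP}$, and $1+\delta\pm O(\delta^2)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For large fixed $d$, and $\delta$ small enough in terms of $d$, it is $1+\delta(\ln d\pm O(\ln\ln d))$ unless $\mathrm P=\mathrm{NP}$. The upper bounds use the method of Bansal, Eliáš and Khan, which creates slack in all but one dimension and then rounds. Under these assumptions, that method is therefore essentially optimal for small items.

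## 1 Introduction

An instance $I$ of $d$-dimensional vector bin packing ($d$-VP) is a list of vectors in $[0,1]^d$, called items. A set of items fits in a bin if its sum is at most 1 in each coordinate, and $\mathrm{Opt}(I)$ is the least number of bins that hold all the items. The dimension $d$ is always a constant. An algorithm has asymptotic ratio $\rho$ if it uses at most $\rho\,\mathrm{Opt}(I)+o(\mathrm{Opt}(I))$ bins. An instance is *$\delta$-small* if all its items lie in $[0,\delta]^d$. This models jobs that each need only a small part of a server.

**Previous Results:** For $d=1$, Fernandez de la Vega and Lueker [10] achieved asymptotic ratio $1+\epsilon$. For general $d$, Chekuri and Khanna [6] obtained $O(\log d)$, and Bansal, Caprara and Sviridenko [2] obtained $1+\ln d+\epsilon$.

Bansal, Eliáš and Khan [3] gave an approximation scheme for bins that may be slightly enlarged in $d-1$ dimensions. Combining it with matchings and a repacking lemma that creates slack, they obtained $3/2+\epsilon$ for $d=2$. They also stated the bounds $1.405+\epsilon$ and $\ln(d+1)+0.807+\epsilon$. Kulik, Mnich and Shachnai [14] found a flaw in the analysis of these last two bounds, which we do not use, and gave a randomized $(4/3+\epsilon)$-approximation for $d=2$.

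Sandeep [19] proved $\Omega(\log d)$ hardness for large $d$. Much less is known for small $d$. Woeginger [21] gave a reduction from 3-dimensional matching to 2-VP. Ray [18] repaired an oversight in it and proved NP-hardness below $600/599$. Ray also proved a lower bound of about $1+\delta^2/400$ for $\delta$-skewed instances, where each item has at most one coordinate above $\delta$. His instances contain large items, and we know of no earlier lower bound for $\delta$-small instances in fixed dimension.

**Our Results and Techniques.** Our first result limits how far the two-dimensional algorithms can be improved.

**Theorem 1.1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm for 2-VP has asymptotic ratio less than $37/36$.*

The excess over 1 is more than sixteen times that of Ray's bound, at the price of a randomized reduction. For small items, the same construction gives the right answer to first order.

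**Theorem 1.2.** *Let $d\in\{2,3\}$, fix $\delta\in(0,1)$, and consider polynomial time algorithms for $\delta$-small instances of $d$-VP.*

*(a) Asymptotic ratio $1/(1-\delta)+\epsilon$ is achievable for every $\epsilon>0$.*

*(b) For every $\xi>0$ and all sufficiently small $\delta$, asymptotic ratio $1+(1-\xi)\delta$ is not achievable unless $\mathrm P=\mathrm{NP}$.*

*(c) For $\delta\le1/43$, asymptotic ratio $1+\delta-37\delta^2$ is not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Thus the second dimension costs about one item per bin, and the third adds nothing to first order. Small instances are skewed, so this also raises Ray's bound from $1+\delta^2/400$ to $1+\delta-o(\delta)$. In higher dimensions the cost grows to about $\ln d$ items per bin.

**Theorem 1.3.** *For every sufficiently large $d$ there is $\delta_0>0$ such that the following holds for every fixed $0<\delta<\delta_0$. On $\delta$-small instances of $d$-VP, asymptotic ratio $1+(1+\ln d)\delta$ is achievable in polynomial time, and $1+(\ln d-12\ln\ln d)\delta$ is not, unless $\mathrm P=\mathrm{NP}$.*

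The reductions in [18, 21] create an item for every edge of a hypergraph. The items of unmatched edges must be packed too, and this dilutes the gap. We avoid the loss by using hypergraphs whose edges, in the yes case, can almost be *partitioned* into perfect matchings. Several copies of the vertex set then share one supply of edge items and use nearly all of it.

To obtain these hypergraphs we adapt the hardness proof for $k$-dimensional matching by Lee, Svensson and Thiery [16]. That proof builds on Hazan, Safra and Schwartz [12], and its constant was recently improved in [22, 23]. From [16] we take the use of Chan's theorem [5], a gadget made of lines over a finite field, and random sparsification, which goes back to [15, 20]. We shorten the lines by one point and sparsify to an exactly regular instance, so that the construction already works well over $\mathbb F_4$. The partition into matchings comes from shifting one solution in all possible ways. This idea is known from the hardness of graph coloring [5, 9, 13].

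**Organization of the paper.** Section 2 lists the tools we need, and Section 3 outlines the argument. Section 4 constructs the hypergraphs. Section 5 proves Theorem 1.1 and parts (b) and (c) of Theorem 1.2. Section 6 gives the algorithms and the lower bound for large $d$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $H_n=\sum_{i\le n}1/i$, and $\mathbf 1_j$ for the $j$-th unit vector. For a vector $y$ and an index set $T$, let $y(T)=\sum_{i\in T}y_i$. The *load* of a set of items in a dimension is the sum of their coordinates there. The set has *slack* $\eta$ in that dimension if the load is at most $1-\eta$.

**Resource augmentation:** Our algorithms call the following result.

**Theorem 2.1** ([3, Theorem 1.4]). *For fixed $d$ and $\epsilon>0$, any $d$-VP instance $I$ can be packed in polynomial time into $(1+2\epsilon)\mathrm{Opt}(I)+1$ bins of size $(1+\epsilon,\dots,1+\epsilon,1)$.*

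**Constraint satisfaction:** A proper linear subspace $C\subset\mathbb F_q^k$ is *pairwise independent* if any two coordinates of a uniformly random word of $C$ are independent and uniform.

An instance $\Phi$ of $\mathrm{CSP}(C)$ has disjoint variable sets $X_1,\dots,X_k$ and a list of constraints $\gamma=(x_1,\dots,x_k;b)$, with $x_j\in X_j$ and $b\in\mathbb F_q^k$. An assignment $\sigma$ satisfies $\gamma$ if $\sigma(\gamma):=(\sigma(x_1),\dots,\sigma(x_k))$ lies in $b+C$. Let $\mathrm{val}(\Phi)$ be the largest fraction of constraints satisfied by one assignment. Let $O_x$ be the set of constraints containing $x$. We assume it is nonempty.

**Theorem 2.2** (Chan [5]). *Let $k\ge3$, let $C\subset\mathbb F_q^k$ be pairwise independent, and let $\epsilon>0$. It is NP-hard to distinguish $\mathrm{val}(\Phi)\ge1-\epsilon$ from $\mathrm{val}(\Phi)\le|C|/q^k+\epsilon$.*

Chan's instances are $k$-player games, which is the $k$-partite form above. Their weights can be removed by repeating constraints, with an arbitrarily small change in value.

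**Expanders:** Call a regular multigraph a *$\lambda$-expander* if its normalized adjacency matrix has norm at most $\lambda$ on the vectors orthogonal to the constants. For each $\lambda>0$ there is a degree $D_0$ such that a $D_0$-regular $\lambda$-expander on any given number of vertices can be built in polynomial time [1, Chapter 21]. By the expander mixing lemma, if no edge joins two vertex sets, then the smaller set contains at most a $\lambda$ fraction of the vertices.

**Equations in two dimensions:** The next lemma is a general form of Woeginger's encoding [21].

**Lemma 2.1.** *Let $U$ be a finite set with vectors $w(u)\in\mathbb Z^t$, let $R\ge2$ be an integer, and let $\theta\in(0,1]$ be rational. In polynomial time we can assign to each $u\in U$ an item in $[0,(1+\theta)/R]^2$ so that no set of more than $R$ items fits in a bin, and a set $S$ of exactly $R$ items fits if and only if $\sum_{u\in S}w(u)=0$.*

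*Proof.* Let $B=1+R\max_u\|w(u)\|_\infty$ and $f(u)=\sum_iw(u)_iB^{i-1}$. A sum of $R$ of the vectors has entries of absolute value less than $B$. Reducing modulo $B$ one digit at a time shows that this sum is zero exactly when the corresponding sum of $f$ is zero. With $F=1+\max_u|f(u)|$, assign to $u$ the item
$$\frac1R\Big(1+\frac{\theta f(u)}F,\ 1-\frac{\theta f(u)}F\Big).$$
The two loads of a set $S$ add up to $2|S|/R$. So $S$ does not fit if $|S|>R$. If $|S|=R$, it fits exactly when both loads equal 1. □

## 3 Overview and Roadmap

Suppose that all items are close to $(1/R,1/R)$. Packing $R-1$ of them per bin is easy, while each bin with $R$ items solves an equation. Our aim is to make it hard to fill many bins with $R$ items, even when almost all bins can be so filled. We reduce from the following problem.

**Definition 3.1.** An instance of *Resolvable Matching* $\mathrm{RM}(K,\alpha,\epsilon)$ consists of disjoint vertex sets $V_1,\dots,V_K$ of a common size $m$, an integer $A\ge1$, and a list $E$ of $Am$ edges. Each edge has one vertex in each $V_j$, and parallel edges count as different. The task is to distinguish two cases.

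- *Yes:* there are $A$ matchings, each with at least $(1-\epsilon)m$ edges, no two of which share an edge.
- *No:* every matching has at most $\alpha m$ edges.

Taking disjoint copies preserves both cases, so we may assume that $m$ is as large as we like.

**Lemma 3.1.** *For every $\epsilon>0$, the problem $\mathrm{RM}(K,\alpha,\epsilon)$ is NP-hard*

*(i) under randomized reductions, for $K=15$ and any $\alpha>7/12$;*

*(ii) under randomized reductions, for any $K\ge43$ and $\alpha=36/K$;*

*(iii) under deterministic reductions, for any $\alpha>0$ and any $K\ge K_0(\alpha)$.*

**From matchings to packings:** In Section 5 we turn an RM instance into a 2-VP instance with $R=K+1$ and a gap of essentially $1+(1-\alpha)/K$. Part (i) then gives $1+\frac{5/12}{15}=\frac{37}{36}$. Parts (ii) and (iii) give nearly $1+1/K$, with items of size about $1/K$.

**The cost of slack:** To create slack in a full bin, we remove a set of items that touches every tight dimension. This is a set cover problem, which explains the factor $\ln d$ in the algorithm. The lower bound must also exclude removing some items and *adding* others. For this we construct a set system with no cheap hitting set even when negative multiplicities are allowed (Lemma 6.3).

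## 4 Hardness of Resolvable Matching

### 4.1 The hypergraph

Let $\Phi$ be an instance of $\mathrm{CSP}(C)$ with $m$ constraints. A *wiring of depth $D$* gives, for each variable $x$, a sequence of $D$ partitions of $O_x$ into *groups* of size $q$. The members $\gamma$ of a group $g$ carry distinct labels $i_g(\gamma)\in\mathbb F_q$. Groups from different partitions or different variables are treated as different.

Given a wiring and an integer $P\ge0$, we create the following vertices:

- a vertex $(g,z,y)$ for each group $g$, each $z\in\mathbb F_q\setminus\{0\}$ and each $y\in\mathbb F_q$;
- $P$ private vertices for each constraint.

For each constraint $\gamma=(x_1,\dots,x_k;b)$ and each $a\in b+C$, we create an edge $e(\gamma,a)$. It contains the private vertices of $\gamma$. In addition, for each $j\in[k]$ and each of the $D$ groups $g$ of $x_j$ that contain $\gamma$, it contains the line
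$$\{(g,\,z,\,i_g(\gamma)+a_jz):z\ne0\}.$$

Put $(g,z,y)$ in the part indexed by $(j,t,z)$ if $g$ lies in the $t$-th partition of a variable in $X_j$. There are $m/q$ such groups, so this part has $m$ vertices. The private vertices form $P$ more parts of size $m$. Every edge has one vertex in each part. We thus have the format of Definition 3.1, with
$$K=kD(q-1)+P,\qquad A=|C|.$$

**Lemma 4.1.** *Assume that $P\ge1$, or that any two words of $C$ agree in some coordinate.*

*(a) If $\mathrm{val}(\Phi)\ge1-\epsilon$, then the hypergraph is a yes instance.*

*(b) A matching has at most one edge from each constraint. If it contains $e(\gamma,a)$ and $e(\gamma',a')$, where $\gamma\ne\gamma'$ share a group of a variable in $X_j$, then $a_j=a'_j$.*

*Proof.* (a) Let $\sigma$ satisfy at least $(1-\epsilon)m$ constraints. For $c\in C$, let
$$M_c=\{e(\gamma,\sigma(\gamma)+c):\sigma\text{ satisfies }\gamma\}.$$
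These edges exist because $C$ is closed under addition. In a group of a variable $x\in X_j$, the edges of $M_c$ use lines with the same slope $\sigma(x)+c_j$ and different intercepts. These lines are disjoint, so $M_c$ is a matching. Different words $c$ select different edges of each constraint.

(b) Two edges of one constraint share a private vertex or a line. Now let $\gamma\ne\gamma'$ share a group $g$, and suppose that $a_j\ne a'_j$. The equation $i_g(\gamma)+a_jz=i_g(\gamma')+a'_jz$ has a solution $z$. It is nonzero because the labels differ, so the two edges meet. □

In each case of Lemma 3.1, part (a) handles the yes case. It remains to choose wirings that handle the no case. We may decrease $\epsilon$ whenever convenient.

### 4.2 Random wiring

Start with an instance that has $m_0$ constraints, where $m_0$ may be assumed large, and repeat each constraint $qm_0$ times. The resulting instance $\Phi$ has the same value, $m=qm_0^2$ constraints and at most $km_0$ variables.

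Take $D=1$. For each variable $x$, fix a set $G_x$ of $|O_x|/q$ group names. Choose a uniformly random bijection $O_x\to G_x\times\mathbb F_q$, independently for each $x$. This gives every constraint in $O_x$ a group and a label.

**Lemma 4.2.** *Under the assumption of Lemma 4.1, if $\mathrm{val}(\Phi)\le s$, then a matching with $t$ edges exists with probability at most*
$$2^{o(m)}\,q^{km/q}\binom mts^t.\tag{4.1}$$

*Proof.* Let $\tau$ assign a value in $\mathbb F_q$ to each of the $km/q$ group names. Each constraint then reads $k$ values, one from each of its groups. By Lemma 4.1(b), a matching with $t$ edges gives a $\tau$ under which at least $t$ constraints read a satisfying tuple. There are $q^{km/q}$ choices of $\tau$. We fix one and bound the probability of this event.

Let $\mu_x$ be the distribution of $\tau(g)$ for a uniform $g\in G_x$. The values read at $x$ are a uniformly random arrangement of a fixed multiset. Equivalently, they are independent samples from $\mu_x$, conditioned on their empirical distribution being exactly $\mu_x$. This condition has probability at least $(m+1)^{-q}$ [8, Section 11.1]. We may therefore drop the conditions for all variables at the cost of a factor $(m+1)^{qkm_0}=2^{o(m)}$.

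Now the constraints are satisfied independently, with some probabilities $p_\gamma$. The variables of a constraint are distinct. So $p_\gamma$ is also the probability that $\gamma$ is satisfied by an assignment that draws each $\sigma(x)$ independently from $\mu_x$. Hence the mean of the $p_\gamma$ is at most $s$. By Maclaurin's inequality, the probability that at least $t$ constraints are satisfied is at most
$$\sum_{|S|=t}\ \prod_{\gamma\in S}p_\gamma\le\binom mts^t.\qquad\square$$

*Proof of Lemma 3.1(i).* Take $q=4$, $k=5$ and $P=0$, so that $K=15$. Let $C$ consist of the words $\big((u+vz)_{z\in\mathbb F_4},\,v\big)$ for $u,v\in\mathbb F_4$.

Any two of these five linear forms are linearly independent, so $C$ is pairwise independent. Every word has a zero coordinate: the last one if $v=0$, and the one with $z=-u/v$ otherwise. Thus any two words agree somewhere, and Lemma 4.1 applies.

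Theorem 2.2 gives $s=2^{-6}+\epsilon$. For $t=\lceil\alpha m\rceil$, the bound (4.1) is at most
$$2^{o(m)}\big(2^{5/2}\cdot2\cdot s^\alpha\big)^m.$$
Since $6\alpha>7/2$, this tends to zero when $\epsilon$ is small enough. □

*Proof of Lemma 3.1(ii).* As in [16], take $k=6$. Let $q$ be the largest power of two with $6(q-1)<K$, and let $P=K-6(q-1)\ge1$. Then $q\ge8$ and $K<12q$.

Let $C=\{(u+vz_j)_{j\le6}:u,v\in\mathbb F_q\}$ for distinct $z_1,\dots,z_6$. This code is pairwise independent, and Theorem 2.2 allows $s=2q^{-4}$. Take $t=3m/q<36m/K$. Since $\binom mt\le(em/t)^t$, the bound (4.1) is at most
$$2^{o(m)}\Big(q^2\cdot\frac{eq}3\cdot\frac2{q^4}\Big)^t=2^{o(m)}\Big(\frac{2e}{3q}\Big)^{3m/q},$$
which tends to zero. □

### 4.3 Deterministic wiring

Here we enforce consistency with expanders, in the manner of Papadimitriou and Yannakakis [17].

*Proof of Lemma 3.1(iii).* Take $q=2$ and $k=2^r-1$. Let $C$ consist of the words $(\langle u,z\rangle)_{z\in\mathbb F_2^r\setminus\{0\}}$ for $u\in\mathbb F_2^r$. It is pairwise independent. Choose $r\ge2$ with $(k+1)/2^k\le\alpha/4$, so that Theorem 2.2 gives value at most $\alpha/2$ in the no case. Let $\lambda=\alpha/(2k)$, and let $h$ be an even integer with $h-1\ge1/\lambda$.

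Repeat each constraint $h$ times. Then $O_x=[h]\times O_x^0$, where $O_x^0$ is the original set of constraints containing $x$. On $O_x$ take the tensor product of the complete graph on $[h]$ with a $D_0$-regular $\lambda$-expander on $O_x^0$. The normalized eigenvalues of the complete graph are $1$ and $-1/(h-1)$, so the product is a $\lambda$-expander.

The complete graph splits into $h-1$ perfect matchings. Above each of its edges the product is bipartite and $D_0$-regular, so it splits into $D_0$ perfect matchings. Thus the whole product splits into $D=(h-1)D_0$ perfect matchings, which we use as the wiring. The numbers $k$ and $D$ depend only on $\alpha$, and a suitable $P\ge1$ gives any $K>kD$.

Consider a matching in the hypergraph. For $i\in\{0,1\}$, let $S_{x,i}\subseteq O_x$ be the constraints that have an edge in the matching giving $x$ the value $i$. By Lemma 4.1(b), no expander edge joins $S_{x,0}$ to $S_{x,1}$. So the smaller set has at most $\lambda|O_x|$ members. Assign to $x$ the value of the larger set.

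At most $\lambda\sum_x|O_x|=\alpha m/2$ edges of the matching disagree with this assignment. The others belong to distinct satisfied constraints, so in the no case there are at most $\alpha m/2$ of them. □

## 5 Lower Bounds for 2-D Vector Packing

### 5.1 Sharing the edge items

Fix an RM instance with $K\ge2$ and vertex set $V$, and put $n=Am$. Let $U=(V\times[A])\cup E$. This set contains $A$ copies of each vertex but only one copy of each edge, and $|U|=(K+1)n$. A *block* is a set of the form
$$\{e\}\cup\{(v,h):v\in e\},\qquad e\in E,\ h\in[A].$$

**Lemma 5.1.** *(a) In the yes case, $U$ contains at least $(1-\epsilon)n$ disjoint blocks. In the no case, it contains at most $\alpha n$ disjoint blocks.*

*(b) We can compute in polynomial time vectors $w(u)\in\mathbb Z^{3K}$, for $u\in U$, such that a set of $K+1$ elements has sum zero if and only if it is a block.*

*Proof.* (a) In the yes case, use the $h$-th matching with the $h$-th copy of $V$. The matchings share no edge, so the blocks are disjoint. Conversely, the edges of disjoint blocks with the same $h$ form a matching, and there are $A$ values of $h$.

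(b) Number the vertices of each part by $\iota(v)\in[m]$. For $v\in V_j$ and $e=(v_1,\dots,v_K)$, define
$$w(v,h)=\big(\mathbf 1_j,\ \iota(v)\mathbf 1_j,\ h(\mathbf 1_j-\mathbf 1_{j+1})\big),\qquad w(e)=-\Big(\sum_j\mathbf 1_j,\ \sum_j\iota(v_j)\mathbf 1_j,\ 0\Big),$$
with indices modulo $K$. Every block has sum zero.

Conversely, take $K+1$ elements with sum zero, of which $t$ are edges. The first $K$ coordinates show that each part contributes exactly $t$ vertex copies. Hence $t(K+1)=K+1$, and $t=1$. The next $K$ coordinates show that the vertices are those of this edge. The last $K$ coordinates show that consecutive parts use the same $h$. □

### 5.2 The gap

Apply Lemma 2.1 to these vectors with $R=K+1$, and call the resulting 2-VP instance $I$. A bin holds at most $K+1$ items, and a set of $K+1$ items fits exactly when it is a block.

**Lemma 5.2.** *In the yes case, $\mathrm{Opt}(I)\le(1+K\epsilon)n$. In the no case, $\mathrm{Opt}(I)\ge\big(1+\frac{1-\alpha}K\big)n$.*

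*Proof.* In the yes case, pack $n'\ge(1-\epsilon)n$ disjoint blocks into one bin each, and give each remaining item its own bin. This takes $n'+(K+1)(n-n')\le n+K\epsilon n$ bins.

In the no case, at most $\alpha n$ bins hold $K+1$ items. A packing into $M$ bins therefore satisfies $(K+1)n\le KM+\alpha n$. □

We can take $\epsilon$ arbitrarily small and $n$ arbitrarily large. So an algorithm with asymptotic ratio less than $1+(1-\alpha)/K$ on these instances decides $\mathrm{RM}(K,\alpha,\epsilon)$ for some $\epsilon>0$.

*Proof of Theorem 1.1.* Use Lemma 3.1(i). As $\alpha$ decreases to $7/12$, the quantity $1+(1-\alpha)/15$ increases to $37/36$. □

*Proof of Theorem 1.2(b) and (c).* It suffices to treat $d=2$, since we can append a zero coordinate. Let $K=\lfloor1/\delta\rfloor$, so that $1/(K+1)<\delta\le1/K$. For small enough $\theta$, the instance $I$ is $\delta$-small.

For (b), use Lemma 3.1(iii) with $\alpha=\xi/2$. For (c), we have $K\ge43$, and so $36/K<36\cdot\frac{44}{43}\,\delta<37\delta$. Lemma 3.1(ii) now suffices, because $(1-36/K)/K>\delta-37\delta^2$. □

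For fixed $K$ and $\theta$, all sizes in $I$ have a common denominator that is polynomial in $n$. These lower bounds therefore also hold when the input is written in unary.

## 6 Nearly Tight Bounds for Small Items

### 6.1 Creating slack cheaply

We follow the plan of [3]: we show that a good packing with slack in $d-1$ dimensions exists, and then apply Theorem 2.1. A related estimate for $d=2$ appears in [14], where a tight bin with $h$ large items is charged $(h+1)/h$.

Let $r=\lceil1/\delta\rceil$. Define $\kappa=r$ if $d\le3$, and $\kappa=\lfloor r/H_{d-1}\rfloor-2^{d-1}$ otherwise. We assume that $\kappa\ge2$. This always holds for $d\le3$, and it holds for small $\delta$ in general.

**Lemma 6.1.** *Let $|T|\le d-1$. A multiset of subsets of $T$ that covers each element at least $r$ times can be partitioned into $\kappa$ covers of $T$.*

*Proof.* It suffices to find $\kappa$ disjoint covers, as leftover sets can be added to any of them. This is immediate if $|T|\le1$. If $|T|=2$, each copy of $T$ is a cover. If there are only $a<r$ such copies, then each singleton occurs at least $r-a$ times, and we pair the singletons. This settles $d\le3$.

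In general we use a standard duality argument (compare [4]). Let $n_S$ be the multiplicity of each set $S$ that occurs, and let $F$ range over the covers formed from these sets. Consider the linear program
$$\max\Big\{\sum_Fx_F\ :\ \sum_{F\ni S}x_F\le n_S\ \ \forall S,\quad x\ge0\Big\}.$$
Its dual minimizes $\sum_Sn_Sy_S$ over weights $y\ge0$ under which every cover weighs at least 1.

The numbers $n_S/r$ form a fractional cover. By Chvátal's bound [7], some cover weighs at most $H_{d-1}\sum_Sn_Sy_S/r$. Hence the optimum is at least $r/H_{d-1}$. A basic optimal solution has at most $2^{d-1}$ nonzero entries, so rounding it down leaves at least $\kappa$ covers. □

**Lemma 6.2** (Structural lemma for small items). *There is $\eta=\eta(d,\delta)>0$ such that every $\delta$-small instance $I$ has a packing into $\frac\kappa{\kappa-1}\mathrm{Opt}(I)+O_{d,\delta}(1)$ bins, each with slack $\eta$ in the first $d-1$ dimensions.*

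*Proof.* Consider a bin $B$ of an optimal packing. While it has two items in $[0,\delta/2]^d$, merge them. Afterwards the items are still $\delta$-small, and all but at most one have a coordinate above $\delta/2$. So there are at most $Q=2d/\delta+1$ of them.

Define $\beta>0$ by $(Q+1)\beta=1-(r-1)\delta$. Let $T$ be the set of dimensions $\ell\le d-1$ in which $B$ has load above $1-\beta$. For $\ell\in T$, at least $r$ items have $\ell$-th coordinate at least $\beta$. Otherwise the load would be at most $(r-1)\delta+Q\beta=1-\beta$.

Identify each item with the set of dimensions in $T$ where it is at least $\beta$, and apply Lemma 6.1. We get a partition of $B$ into parts $G_j(B)$, $j\in\mathbb Z_\kappa$, such that
$$B\setminus G_j(B)\text{ has slack }\beta\text{ in the first }d-1\text{ dimensions, for every }j.\tag{6.1}$$

Define the *type* of $B$ as the list of loads of its parts in the first $d-1$ dimensions, rounded down to multiples of $\beta/(2\kappa)$. There are $O_{d,\delta}(1)$ types. Divide the bins of each type into batches of $\kappa-1$. Split each of the $O_{d,\delta}(1)$ leftover bins into $G_0(B)$ and $B\setminus G_0(B)$. Both have slack $\beta$ by (6.1), since $G_0(B)\subseteq B\setminus G_1(B)$.

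For a batch $B_1,\dots,B_{\kappa-1}$ and $s\in\mathbb Z_\kappa$, let $W_s=\bigcup_{i=1}^{\kappa-1}G_{i+s}(B_i)$. These $\kappa$ sets partition the items of the batch, so some $W_s$ has load at most 1 in dimension $d$. Move this $W_s$ to a new bin.

The old bins now have slack $\beta$ by (6.1). All bins of the batch have the same type. So in each of the first $d-1$ dimensions, the load of $W_s$ exceeds that of $B_1\setminus G_s(B_1)$ by at most $\beta/2$. We have replaced $\kappa-1$ bins by $\kappa$ bins with slack $\eta=\beta/2$. □

*Proof of Theorem 1.2(a) and of the upper bound in Theorem 1.3.* Divide the first $d-1$ coordinates of every item by $1-\eta$, and apply Theorem 2.1 with a parameter $\epsilon'\le\eta$. Since $(1+\epsilon')(1-\eta)\le1$, the output is feasible for the original items. By Lemma 6.2, the asymptotic ratio is at most $(1+2\epsilon')\kappa/(\kappa-1)$.

For $d\le3$ we have $\kappa/(\kappa-1)\le1/(1-\delta)$. In general $\kappa/(\kappa-1)=1+H_{d-1}\delta+O_d(\delta^2)$, which is less than $1+(1+\ln d)\delta$ for small $\delta$. Taking $\epsilon'$ small enough completes the proof. □

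### 6.2 Lower bound for d-dimensional vector packing

We first construct the set system announced in Section 3.

**Lemma 6.3.** *Let $c$ be a sufficiently large integer, and let $N=c^5$. There are sets $T_1,\dots,T_L\subseteq[N]$, with $L\le c^{10}e^c$ and $|T_\ell|\ge c^4-c^3$, such that for every $y\in\mathbb Z^N$:*

*(a) if $y(T_\ell)\ge1$ for all $\ell$, then $y([N])>c^2$;*

*(b) if $y(T_\ell)\ge0$ for all $\ell$, then $y([N])\ge0$.*

*Proof.* Let $T$ contain each index independently with probability $p=1/c$. We claim that every $y\in\mathbb Z^N$ with $y([N])\le c^2$ satisfies
$$\Pr[y(T)\le0]\ge\zeta:=\frac{e^{-c-2}}{20c^3}.\tag{6.2}$$

Increasing an entry of $y$ can only lower this probability, so assume that $y([N])=c^2$. Let the positive entries sum to $a$ and the negative entries to $-b$, so that $a-b=c^2$. Define a second random set $T'$. It contains each index with $y_i>0$ with probability $pb/a$, and each other index with probability $p$, independently. Then $Z=y(T')$ has mean zero. At most $a$ entries are positive, so for every set $S$,
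$$\frac{\Pr[T'=S]}{\Pr[T=S]}\le\Big(\frac{1-pb/a}{1-p}\Big)^a\le\exp\Big(\frac{p(a-b)}{1-p}\Big)\le e^{c+2}.$$
For (6.2) it therefore suffices to show that $\Pr[Z\le0]\ge1/(20c^3)$.

If $b=0$, then $Z=0$ always. Otherwise $b\ge1$, so $b/a\ge1/(1+c^2)$, and all inclusion probabilities lie in $[1/(2c^3),1/2]$. The indicator of $i\in T'$ thus has variance $\nu_i\ge1/(4c^3)$, and its fourth central moment is at most $\nu_i$. Writing $\sigma^2=\mathbb EZ^2=\sum_iy_i^2\nu_i>0$, we get
$$\mathbb EZ^4\le3\sigma^4+\sum_iy_i^4\nu_i\le3\sigma^4+4c^3\sum_i(y_i^2\nu_i)^2\le5c^3\sigma^4.$$
Hölder's inequality gives $(\mathbb E|Z|)^2\ge\sigma^6/\mathbb EZ^4\ge\sigma^2/(5c^3)$. Since $\mathbb EZ=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E|Z|=2\,\mathbb E\max(-Z,0)\le2\sigma\sqrt{\Pr[Z<0]}.$$
Hence $\Pr[Z<0]\ge1/(20c^3)$, and (6.2) follows.

The events $\{y(T)\le0\}$ are halfspaces through the origin in $\mathbb R^N$, so they have VC-dimension at most $N$. By the $\epsilon$-net theorem [11], a sample of $L=O((N/\zeta)\log(N/\zeta))=O(c^9e^c)$ independent copies of $T$ hits all such events of probability at least $\zeta$, with probability at least $2/3$. By (6.2), such a sample satisfies (a).

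By the Chernoff bound, some sampled set has size below $c^4-c^3$ with probability at most $Le^{-c^2/2}=o(1)$. So a sample with both properties exists.

Finally, if $y$ violated (b), then $ty+(1,\dots,1)$ would violate (a) for a large integer $t$. □

*Proof of the lower bound in Theorem 1.3.* Let $c=\lfloor\ln d-11\ln\ln d\rfloor$. For large $d$, Lemma 6.3 applies, $2L\le d$, and $c-3\ge\ln d-12\ln\ln d$. The sets $T_\ell$ depend only on $d$, so they can be built into the reduction. Put
$$\omega=c^4-c^3,\qquad\alpha=\frac1{cN},\qquad K=\Big\lfloor\frac1{\omega\delta}\Big\rfloor,\qquad R=K+1.$$
For small enough $\delta$, Lemma 3.1(iii) applies to $K$ and $\alpha$, and
$$\frac1{\omega\delta}<R\le\frac{1+1/c}{\omega\delta}.\tag{6.3}$$

*The items.* Take an RM instance, with $U$, $n$ and $w$ as in Section 5.1. The items are the $NRn$ pairs $(u,i)\in U\times[N]$. We call $i$ the *layer* of the item.

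Fix $\ell$ and write $T_\ell=\{i_1,\dots,i_t\}$. Give the item $(u,i_s)$ an integer vector with $t+1$ segments. Segment $s$ is $w(u)$. The last segment is $\mathbf 1_s-\mathbf 1_{s+1}\in\mathbb Z^t$, with indices modulo $t$. The other segments are zero.

Apply Lemma 2.1 to these vectors, with $tR$ in place of $R$, to define coordinates $2\ell-1$ and $2\ell$. Items in layers outside $T_\ell$ are zero in these two coordinates, and all coordinates beyond $2L$ are zero. By (6.3) we have $1/(tR)<\delta$, so the instance is $\delta$-small for small enough $\theta$.

*The yes case.* The copies of one block in all $N$ layers fit together in a bin, since for each $\ell$ they give $|T_\ell|R$ vectors with sum zero. Packing the remaining items singly gives $\mathrm{Opt}\le(1+\epsilon NR)n$.

*The no case.* Consider a bin with $R-y_i$ items from layer $i$, where $y_i$ may be negative. By Lemma 2.1, $y(T_\ell)\ge0$ for every $\ell$. By Lemma 6.3(b), the bin holds at most $NR$ items.

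Suppose that $y(T_\ell)=0$ for some $\ell$. Then the vectors defined for this $\ell$ sum to zero over the bin. The last segment shows that all layers in $T_\ell$ contribute equally many items, hence exactly $R$ each. By Lemma 5.1(b), the items from each of these layers form a block. By Lemma 5.1(a), at most $N\alpha n=n/c$ bins contain a block from some layer.

Every other bin has $y(T_\ell)\ge1$ for all $\ell$. By Lemma 6.3(a), it holds at most $NR-c^2$ items. A packing into $M$ bins therefore satisfies $M\ge n$ and
$$NRn\le NRM-c^2(M-n/c)\le NRM-(c^2-c)n.$$
Using (6.3), we conclude that
$$\frac Mn-1\ \ge\ \frac{c^2-c}{NR}\ \ge\ c\,\delta\,\frac{(1-1/c)^2}{1+1/c}\ >\ (c-3)\delta.$$
Taking $\epsilon$ small and $n$ large, an algorithm with asymptotic ratio $1+(c-3)\delta$ would decide an NP-hard problem. □

## 7 Conclusion

For small items we have found the leading term of the best asymptotic ratio when $d\in\{2,3\}$ and when $d$ is large, assuming $\mathrm P\ne\mathrm{NP}$. The exact coefficient of $\delta$ for each fixed $d\ge4$ remains open.

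For unrestricted 2-VP, a gap remains between our bound of $37/36$ and the ratio $4/3+\epsilon$ of [14]. By Lemma 5.2, any hardness result for Resolvable Matching with $(1-\alpha)/K>1/36$ and arbitrarily small $\epsilon$ would narrow it. We also do not know whether Theorem 1.1 holds under $\mathrm P\ne\mathrm{NP}$ alone. Our proof uses randomness only in the wiring of Section 4.2.
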